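# On the exact distance between an adaptive MCMC algorithm and its optimal chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the block $(X_n,\dots,X_{n+p})$ of an adaptive MCMC process with a block of the stationary Markov chain that uses the limiting parameter. Andrieu and Atchadé bounded the total variation distance between the two by the sum of the root mean square errors $\alpha_k$ of the parameter. We prove a second order inequality that contains their bound. For smooth kernels tuned by stochastic approximation with steps $\gamma_n$, it replaces $\alpha_k$ by $\alpha_k^2$, up to a bias term. Under a nondegeneracy condition we then find the exact asymptotics of the distance. It tends to zero if and only if $p\gamma_n\to0$, and the laws of the infinite tails are mutually singular. For the adaptive Metropolis algorithm the exact order is $\min\{1,(p+c\sqrt p\log n)/n\}$, with an explicit constant $c\ge 0$ that can be positive.

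**Key words:** Adaptive MCMC, Adaptive Metropolis algorithm, Coupling, Local asymptotic normality, Stochastic approximation, Total variation.

**MSC Numbers:** 60J22, 65C40, 62L20, 60G30

## 1 Introduction

Markov chain Monte Carlo (MCMC) approximates a distribution $\pi$ by running a Markov chain that leaves $\pi$ invariant. The user typically has a whole family $\{P_\theta,\theta\in\Theta\}$ of such kernels, and the preferred member $P_{\theta^*}$ depends on unknown features of $\pi$. An adaptive algorithm, such as that of Haario et al. (2001), computes an estimate $\theta_n$ of $\theta^*$ from its own past and draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$.

Ergodicity and limit theorems for these processes are well developed (see e.g. Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Laitinen and Vihola (2024)). Rates of convergence for the law of a single $X_n$ are given by Atchadé and Wang (2015) and Brown and Rosenthal (2024). When $\theta_n$ follows a stochastic approximation recursion, its fluctuations are also well understood (Benveniste et al. (1990), Fort (2015), Li et al. (2026)).

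A more demanding question is for how long the adaptive process can pass for the stationary chain $\{Y_n\}$ with kernel $P_{\theta^*}$. Let $D(n,p)$ be the total variation distance between the laws of $(X_n,\dots,X_{n+p})$ and $(Y_0,\dots,Y_p)$. If the root mean square error of $\theta_k$ is $O(\alpha_k)$, with $\alpha_k$ a negative power of $k$, the main theorem of Andrieu and Atchadé (2005) gives
$$D(n,p)\le C\sum_{k=n}^{n+p}\alpha_k.\tag{1}$$
Stochastic approximation with steps $\gamma_k$ has $\alpha_k=\sqrt{\gamma_k}$, so (1) covers blocks of length $o(\gamma_n^{-1/2})$. Those authors call an algorithm *strongly efficient* if $D(n,\infty)\to0$, and they suggest that stochastic approximation fails to be so. We know of no later work that determines the order of $D(n,p)$ or settles this suggestion.

This paper does both. We first prove an inequality for arbitrary adaptive chains, of which (1) is the first order case (Theorem 2.1). For smooth kernels and stochastic approximation with, for example, $\gamma_k\propto k^{-a}$ and $0<a<1$, it gives (Theorem 3.1)
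$$D(n,p)\le C\sum_{k=n}^{n+p}\alpha_k^2.\tag{2}$$
We then compute the asymptotics of $D(n,p)$, with constants, as $n$ and $p$ tend to infinity (Theorem 3.2). In the nondegenerate case (2) is sharp, the critical block length is $1/\gamma_n$, and strong efficiency always fails. For the adaptive Metropolis algorithm an extra logarithmic term appears (Proposition 3.1). This corrects a bound stated for that algorithm by Andrieu and Atchadé (see Remark 3.2).

Section 2 states the general inequality and discusses related ideas. Section 3 treats stochastic approximation and the adaptive Metropolis algorithm. The proofs of the three theorems are in Section 4.

## 2 Statement and discussion of the results

Let $\mathcal X$ be a Polish space and $\Theta\subset\mathbb R^d$. Let $\{P_\theta\}$ be a jointly measurable family of transition kernels on $\mathcal X$ with $\pi P_\theta=\pi$. An *adaptive chain* is a process $\{(X_k,\theta_k)\}$ with fixed initial value, adapted to a filtration $\{\mathcal F_k\}$, such that
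$$\mathbb P(X_{k+1}\in\cdot\mid\mathcal F_k)=P_{\theta_k}(X_k,\cdot).$$
We fix $\theta^*\in\Theta$ and write $P_*=P_{\theta^*}$ and $\Delta_k=\theta_k-\theta^*$.

We use the norms $|f|_W=\sup_x|f(x)|/W(x)$ and $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$. Thus $D(n,p)\le2$, with equality exactly when the two laws are singular. Moreover $D(n,p)$ increases to $D(n,\infty)$ as $p\to\infty$. The letter $C$ denotes finite constants that do not depend on $n$ or $p$.

The assumptions of Andrieu and Atchadé (2005) are the following.

**(A1)** There are a function $V:\mathcal X\to[1,\infty)$, a set $\mathsf C$, a probability measure $\nu_0$ with $\nu_0(\mathsf C)>0$, and constants $\varepsilon_0>0$, $\lambda_0\in(0,1)$, $b_0<\infty$ such that for all $\theta$ and $x$,
$$P_\theta(x,\cdot)\ge\varepsilon_0\mathbf 1_{\mathsf C}(x)\nu_0(\cdot),\qquad P_\theta V(x)\le\lambda_0V(x)+b_0\mathbf 1_{\mathsf C}(x).$$

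**(A2)** For every $\beta\in[0,1]$ there is $C$ such that $|P_\theta g-P_{\theta'}g|_{V^\beta}\le C|\theta-\theta'|\,|g|_{V^\beta}$ for all $\theta,\theta',g$.

**(A3)** $(\mathbb E|\Delta_k|^2)^{1/2}\le C\alpha_k$ for a positive sequence $\alpha_k\to0$.

We recall the standard consequences of (A1-2) (Baxendale (2005), Andrieu and Moulines (2006)). We have $\pi(V)+\sup_k\mathbb EV(X_k)<\infty$. Also, for each $\beta\in(0,1]$ there are $C$ and $\rho<1$ such that for all $j,\theta,\theta',g$,
$$|P_\theta^jg-\pi(g)|_{V^\beta}\le C\rho^j|g|_{V^\beta},\qquad |P_\theta^jg-P_{\theta'}^jg|_{V^\beta}\le C\rho^j|\theta-\theta'|\,|g|_{V^\beta}.\tag{3}$$

Our inequality allows one to subtract a linear approximation from $P_\theta-P_*$.

**Definition 2.1.** *A score with bound $J<\infty$ is a measurable function $s:\mathcal X^2\to\mathbb R^d$ such that for all $x\in\mathcal X$ and $u\in\mathbb R^d$,*
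$$\int s(x,y)P_*(x,dy)=0,\qquad\int(u\cdot s(x,y))^2P_*(x,dy)\le J|u|^2.$$
*Its error is*
$$e(\theta,x)=\big\|P_\theta(x,dy)-\{1+(\theta-\theta^*)\cdot s(x,y)\}P_*(x,dy)\big\|_{TV}.$$

The following result requires none of (A1-3).

**Theorem 2.1.** *Consider any adaptive chain and any score with bound $J$. For all integers $n,p\ge0$ and every integrable $\mathcal F_n$-measurable random vector $\xi$,*
$$\begin{aligned}D(n,p)\le{}&D(n,0)+\sqrt{pJ}\;\mathbb E\big|\mathbb E[\xi\mid X_n]\big|+7\sum_{k=n}^{n+p-1}\mathbb E\big[e(\theta_k,X_k)+J|\Delta_k|^2\big]\\&+7\Big(J\sum_{k=n}^{n+p-1}\mathbb E|\Delta_k-\xi|^2\Big)^{1/2}.\end{aligned}\tag{4}$$

*Proof.* See Section 4.1. □

### 2.1 Asymptotic stationarity

Assume (A1-3). For $|g|\le1$ and $\bar g=g-\pi(g)$, we have
$$\mathbb E\bar g(X_n)=P_*^n\bar g(X_0)+\sum_{j<n}\mathbb E\big[(P_{\theta_j}-P_*)P_*^{n-1-j}\bar g(X_j)\big].$$
Using (A2) and (3) with $\beta=1/2$, and then the Cauchy–Schwarz inequality, we obtain
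$$D(n,0)\le C\Big(\rho^n+\sum_{j<n}\rho^{n-j}\alpha_j\Big).\tag{5}$$
Now take $s=0$, $J=0$ and $\xi=0$ in (4). By (A2), $e(\theta,x)\le C|\theta-\theta^*|$, and hence $D(n,p)\le D(n,0)+C\sum_{k=n}^{n+p-1}\alpha_k$. Together with (5), this gives Theorem 2.1 of Andrieu and Atchadé (2005).

A better choice of $s$ is available when the kernels are differentiable at $\theta^*$.

**(A4)** There are a score $s$ and $r>0$ such that, for $|\theta-\theta^*|\le r$ and all $x$,
$$P_\theta(x,dy)=\{1+(\theta-\theta^*)\cdot s(x,y)+R_\theta(x,y)\}P_*(x,dy),$$
$$\int|s(x,y)|^4P_*(x,dy)\le C,\qquad\int R_\theta(x,y)^4P_*(x,dy)\le C|\theta-\theta^*|^8.$$

Gaussian random walk Metropolis kernels satisfy (A4) for every target density (see the proof of Proposition 3.1). Since $e(\theta,x)\le2+\sqrt J|\theta-\theta^*|$ always holds, (A4) implies
$$e(\theta,x)\le C|\theta-\theta^*|^2\quad\text{for all }\theta\text{ and }x.\tag{6}$$

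**Corollary 2.1.** *Under (A1-4), for $0\le p\le\infty$,*
$$D(n,p)\le D(n,0)+C\Big(\sum_{k=n}^{n+p-1}\alpha_k^2\Big)^{1/2}.$$
*In particular the chain is strongly efficient if $\sum\alpha_k^2<\infty$.*

*Proof.* Take $\xi=0$ in (4), and use (5), (6) and $D\le2$. □

**Remark 2.1.** The bound (1) needs $\sum\alpha_k<\infty$ for strong efficiency. The condition $\sum\alpha_k^2<\infty$ cannot be weakened further. Indeed, let $P_\theta$ flip a state in $\{0,1\}$ with probability $\theta\in[1/4,3/4]$, and let $\theta_k=1/2+\alpha_k$. The flips are independent, so the theorem of Kakutani (1948) on product measures gives $D(n,\infty)=2$ when $\sum\alpha_k^2=\infty$.

### 2.2 Comments and discussion

Corollary 2.1 is of the type provided by Hellinger process inequalities (Kabanov et al. (1986)), and we do not claim its principle as new. Lin et al. (2026) exploit a related square root gain for the stationary laws of perturbed chains. For stochastic approximation the corollary gives $\sqrt{p\gamma_n}$, which is still not the true order.

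The further gain comes from the choice $\xi=\Delta_n$. The parameter moves little within a block, and the common value $\Delta_n$ enters at first order only through its conditional mean. A similar cancellation underlies the $p/n$ rates of Diaconis and Freedman (1988) for conditioned i.i.d. samples, and the $1/n$ marginal rate of Atchadé and Wang (2015) for importance resampling MCMC. In our setting the chain also feeds back into the parameter, and this feedback contributes to the leading term.

## 3 Adaptive chains governed by stochastic approximation

### 3.1 The exact rate

Let $\Theta$ be compact and convex, and let $\Pi$ be the Euclidean projection onto $\Theta$. We consider the recursion
$$\theta_{k+1}=\Pi\big(\theta_k+\gamma_{k+1}H(\theta_k,X_{k+1})\big),\qquad h(\theta)=\int H(\theta,x)\pi(dx).\tag{7}$$
Call a family of functions on $\mathcal X$ *tempered* if it is bounded in $|\cdot|_{V^\beta}$ for every $\beta\in(0,1]$. Bounded families are tempered. So are families of polynomial growth when $V$ grows exponentially.

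**(A5)** The point $\theta^*$ is interior to $\Theta$. The function $H$ is twice continuously differentiable in $\theta$, and $H$ and its first two derivatives are tempered families indexed by $\theta\in\Theta$. Moreover $h(\theta^*)=0$, and for some $\delta>0$,
$$(\theta-\theta^*)\cdot h(\theta)\le-\delta|\theta-\theta^*|^2,\qquad\theta\in\Theta.$$

**(A6)** The steps $\gamma_k>0$ decrease to $0$, and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\to\kappa\in[0,2\delta)$.

Thus $\gamma_k=ck^{-a}$ is allowed for $0<a<1$, with $\kappa=0$. It is also allowed for $a=1$ and $2c\delta>1$, with $\kappa=1/c$. We set $\gamma_0=\gamma_1$ and
$$m_n=\mathbb E\Delta_n,\qquad t_{n,p}=\sum_{k=n+1}^{n+p}\gamma_k.$$

**Theorem 3.1.** *Assume (A1-2) and (A4-6). Then (A3) holds with $\alpha_k=\sqrt{\gamma_k}$, we have $m_n=o(\sqrt{\gamma_n})$, and for all $n\ge1$ and $p\ge0$,*
$$D(n,p)\le C\big\{(p+1)\gamma_n+\sqrt p\,|m_n|\big\}.\tag{8}$$
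*If $\kappa<\delta$, then $m_n=O(\gamma_n)$ and (2) holds.*

*Proof.* See Section 4.3. □

We now describe the limits. Put $\hat H=\sum_{j\ge0}P_*^jH(\theta^*,\cdot)$ and $z(x,y)=\hat H(y)-P_*\hat H(x)$. Define
$$I=\mathbb E[ss^T(Y_0,Y_1)],\qquad\Gamma=\mathbb E[zz^T(Y_0,Y_1)],$$
$$A=h'(\theta^*)+\tfrac\kappa2\mathrm{Id},\qquad K=\int_0^\infty e^{A\tau}\Gamma e^{A^T\tau}d\tau.$$
The integral converges because (A5) implies $\|e^{A\tau}\|\le e^{-(\delta-\kappa/2)\tau}$. The matrix $I$ is the Fisher information of one transition, and $K$ is the asymptotic covariance of $\Delta_n/\sqrt{\gamma_n}$.

Let $W$ and $B$ be Brownian motions with covariances $\Gamma$ and $I$, and let $Z_0\sim\mathcal N(0,K)$, all three independent. Let $Z$ be the stationary Ornstein–Uhlenbeck process $dZ_\tau=AZ_\tau d\tau+dW_\tau$. Define
$$\Phi(t)=\Big\|\mathrm{Law}\Big(W_\tau,\,B_\tau+\int_0^\tau IZ_u\,du\Big)_{\tau\le t}-\mathrm{Law}\big(W_\tau,B_\tau\big)_{\tau\le t}\Big\|_{TV}$$
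and
$$\chi=\int_0^1(KB_\tau+W_\tau)\cdot dB_\tau.$$
We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

**Theorem 3.2.** *Assume (A1-2), (A4-6) and $\operatorname{tr}(IK)>0$.*

*(i) If $n,p\to\infty$ and $p\gamma_n\to0$, then*
$$D(n,p)=(1+o(1))\,\mathbb E\big|\sqrt p\,m_n\cdot B_1+p\gamma_n\chi\big|.$$

*(ii) If $n\to\infty$ and $t_{n,p}\to t\in(0,\infty)$, then $D(n,p)\to\Phi(t)\in(0,2)$.*

*(iii) If $n\to\infty$ and $t_{n,p}\to\infty$, then $D(n,p)\to2$. Moreover $D(n,\infty)=2$ for every $n$.*

*(iv) There is $n_0$ such that, uniformly in $n,p\ge n_0$,*
$$D(n,p)\asymp\min\big\{1,\;p\gamma_n+\sqrt p\,|I^{1/2}m_n|\big\}.$$

*Proof.* See Section 4.4. □

**Remark 3.1.**

1. By (8) and (iv), $D(n,p_n)\to0$ if and only if $p_n\gamma_n\to0$. When $\kappa<\delta$, part (i) reads $D(n,p)\sim p\gamma_n\mathbb E|\chi|$.
2. By (iii), under every coupling of the two processes, $X_k\ne Y_k$ for infinitely many $k$ almost surely.
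3. The condition $\operatorname{tr}(IK)>0$ says that $\theta_n$ fluctuates in some direction that affects the kernel. It holds if $I\ne0$ and $\Gamma$ is positive definite.
4. The conditions on $H$ and $\{\gamma_k\}$ are stronger than those in Section 3 of Andrieu and Atchadé (2005). We also project the recursion onto $\Theta$, whereas they stop it when it exits. Neither difference matters for their application, to which we now turn.

### 3.2 Application to the adaptive Metropolis algorithm

Let $\mathcal X\subset\mathbb R^{d_0}$ be compact, and let $\pi$ have a Lebesgue density that is bounded and positive on $\mathcal X$. The parameter is $\theta=(\mu,\Lambda)$, where $\Lambda$ is a symmetric matrix. Fix $\varepsilon>0$, and let $P_\theta$ be the random walk Metropolis kernel whose increments have the density $q_\theta$ of $\mathcal N(0,\Lambda-\mu\mu^T+\varepsilon\,\mathrm{Id})$.

With $\varphi(x)=(x,xx^T)$, the algorithm of Haario et al. (2001), in the form used by Andrieu and Atchadé, is
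$$\theta_{k+1}=\theta_k+\frac1{k+1}\big(\varphi(X_{k+1})-\theta_k\big),\qquad\Lambda_0\succeq\mu_0\mu_0^T.$$
Here $\theta^*=\pi(\varphi)$. Put
$$\bar\varphi=\varphi-\theta^*,\qquad\hat H_\theta=\sum_{j\ge0}P_\theta^j\bar\varphi,\qquad v=\sum_i\pi\big(\bar\varphi_i\,\partial_{\theta_i}\hat H_\theta|_{\theta=\theta^*}\big),\qquad c_\pi=|I^{1/2}v|.$$

**Proposition 3.1.** *The adaptive Metropolis algorithm satisfies all the assumptions of Theorem 3.2. In particular it is never strongly efficient. Furthermore:*

*(i) For all $n\ge1$ and $p\ge0$, $D(n,p)\le C(p+1+\sqrt p\log n)/n$. For some $n_0$, uniformly in $n,p\ge n_0$,*
$$D(n,p)\asymp\min\Big\{1,\frac{p+c_\pi\sqrt p\log n}{n}\Big\}.$$

*(ii) If $n\to\infty$ and $p/n\to\lambda\in(0,\infty)$, then $D(n,p)\to\Phi(\log(1+\lambda))\in(0,2)$.*

*(iii) If $\pi$ is uniform on $[-a,a]$ with $a=\sqrt\varepsilon/2$, then $c_\pi>0$.*

*Proof.* *The assumptions.* Let $\Theta$ be the convex hull of $\varphi(\mathcal X)\cup\{\theta_0\}$. It is compact and contains every $\theta_k$, so the projection in (7) never acts. The set $\{\Lambda\succeq\mu\mu^T\}$ is convex, so on $\Theta$ the proposal covariances lie in a compact set of positive definite matrices.

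The point $\theta^*$ is interior to $\Theta$. Otherwise a supporting hyperplane would give a nonconstant polynomial that vanishes $\pi$-almost everywhere. Since $h(\theta)=\theta^*-\theta$, (A5-6) hold with $\delta=\kappa=1$.

The quantity $q_\theta(y-x)$ is bounded below on $\Theta\times\mathcal X^2$, and the acceptance probability is at least $\pi(y)/\sup\pi$. Hence $P_\theta(x,\cdot)\ge\varepsilon_0\pi$, which gives (A1) with $V\equiv1$. The map $\theta\mapsto q_\theta\in L^1$ is twice continuously differentiable. So is $\theta\mapsto P_\theta$, in the operator norm on bounded functions, and this gives (A2).

Given $x$, the next state is produced from the increment by a randomized rule that does not involve $\theta$. The density of $P_\theta(x,\cdot)$ with respect to $P_*(x,\cdot)$ is therefore the conditional expectation, under $\theta^*$, of $q_\theta/q_{\theta^*}$ evaluated at the increment, given the next state.

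For $|\theta-\theta^*|\le r$, the first two $\theta$-derivatives of $q_\theta(u)/q_{\theta^*}(u)$ are bounded by $C(1+|u|^4)e^{Cr|u|^2}$. This function lies in $L^4(q_{\theta^*})$ for small $r$. Taylor's formula and the conditional Jensen inequality now give (A4). For $y\ne x$ the score is $s(x,y)=\nabla_\theta\log q_\theta(y-x)|_{\theta=\theta^*}$, so $I\ne0$.

By the minorization, $u\cdot\Gamma u\ge\varepsilon_0\operatorname{Var}_\pi(u\cdot\hat H)$. If the right side vanishes, then $u\cdot\bar\varphi=u\cdot(\hat H-P_*\hat H)=0$ $\pi$-almost everywhere, which forces $u=0$. Thus $\Gamma$ is positive definite and $\operatorname{tr}(IK)>0$.

*Parts (i) and (ii).* The map $\theta\mapsto\hat H_\theta=(\mathrm{Id}-P_\theta+\pi)^{-1}\bar\varphi$ is twice continuously differentiable in the supremum norm. We have
$$n\Delta_n=\sum_{k=1}^n\bar\varphi(X_k),\qquad\mathbb E\bar\varphi(X_k)=\mathbb E\big[\hat H_{\theta_k}(X_k)-\hat H_{\theta_k}(X_{k+1})\big].$$
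Therefore
$$nm_n=\sum_{k=1}^n\mathbb E\big[(\hat H_{\theta_k}-\hat H_{\theta_{k-1}})(X_k)\big]+O(1).$$
Now $\theta_k-\theta_{k-1}=(\bar\varphi(X_k)-\Delta_{k-1})/k$. Theorem 3.1 gives $\mathbb E|\Delta_{k-1}|\le Ck^{-1/2}$ and $D(k,0)\le C/k$. By Taylor's formula the $k$th term is $v/k+O(k^{-3/2})$, so
$$m_n=v\,\frac{\log n}{n}+O(1/n).$$
Theorems 3.1 and 3.2 yield (i) and (ii).

*Part (iii).* Here $\theta^*=(0,a^2/3)$. The proposal variance at $\theta^*$ is $\sigma^2=\varepsilon+a^2/3>4a^2$, and its derivative in $\mu$ vanishes there. Hence $I=\operatorname{diag}(0,I_{22})$ with $I_{22}>0$, and it suffices to show that $v_2\ne0$.

Let $g$ be the second coordinate of $\hat H$, which is not almost everywhere constant. By reversibility, $(\mathrm{Id}-P_*+\pi)^{-1}$ is self-adjoint in $L^2(\pi)$. Differentiating the inverse, and then the Dirichlet form, at $\theta^*$ gives
$$v_2=\pi\big(g\,(\partial_\Lambda P_\theta)g\big)=-\frac1{4a}\iint_{[-a,a]^2}(g(x)-g(y))^2\,\partial_\Lambda q_\theta(y-x)\,dx\,dy.$$
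At $\theta^*$ we have $\partial_\Lambda q_\theta(u)=q_\theta(u)(u^2-\sigma^2)/(2\sigma^4)$, which is negative for $|u|\le2a$. So $v_2>0$. □

**Remark 3.2.** Proposition 3.2 of Andrieu and Atchadé (2005) states that $D(n,p)\le C\log(1+p/n)$ for this algorithm, and that $D(n,p_n)\to0$ when $p_n=o(n)$. These claims would follow from (1) with $\alpha_k=1/k$. However, $1/k$ is the order of the *mean square* error, so their argument yields only $Cp/\sqrt n$.

Proposition 3.1 shows that the logarithmic bound is false in general: it fails for every large fixed $p$ in the example of part (iii). It also shows that this bound is true for $p\ge\log^2n$, and that the claim for $p_n=o(n)$ is true and optimal.

## 4 Proofs

Throughout, $N=n+p$. Sums over $k$ without stated limits run from $n$ to $N-1$.

### 4.1 Proof of Theorem 2.1

We may assume that $p\ge1$ and that the right side of (4) is finite. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $e_k=e(\theta_k,X_k)$, and set
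$$a=J\,\mathbb E_n\sum_k|\Delta_k|^2,\qquad b=\mathbb E_n\sum_ke_k,\qquad c=J\,\mathbb E_n\sum_k|\Delta_k-\xi|^2.$$

For a bounded function $g$ of $(x_n,\dots,x_{k+1})$, define three functions of $(x_n,\dots,x_k)$:
$$P_*g=\int g(\cdot,y)P_*(x_k,dy),\qquad\dot Pg=\int g(\cdot,y)s(x_k,y)P_*(x_k,dy),\qquad\sigma^2(g)=P_*g^2-(P_*g)^2.$$
Such functions are evaluated along $X_n,X_{n+1},\dots$ below. They may also depend on $\xi$, which is fixed under $\mathbb E_n$. For $|g|\le1$, Definition 2.1 gives
$$\big|\mathbb E[g\mid\mathcal F_k]-P_*g-\Delta_k\cdot\dot Pg\big|\le e_k,\qquad|\dot Pg|\le\sqrt J\,\sigma(g).\tag{9}$$

**Lemma 4.1.** *For $n\le k\le N$, let $g_k$ be a function of $(x_n,\dots,x_k)$ with $|g_k|\le1$. Put $w_k=g_k-P_*g_{k+1}$, $w=\mathbb E_n\sum_k|w_k|$ and $\mathcal V=\mathbb E_n\sum_k\sigma^2(g_{k+1})$. Then*
$$\sqrt{\mathcal V}\le\sqrt a+\sqrt{1+a+b+2w},\qquad\Big|\mathbb E_n\Big[g_N+\sum_kw_k\Big]-g_n\Big|\le b+\sqrt{a\mathcal V}.$$

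*Proof.* We have $\sigma^2(g_{k+1})\le P_*g_{k+1}^2-g_k^2+2|w_k|$. Since $u\mapsto u^2$ is $2$-Lipschitz on $[-1,1]$, we also have $\sigma(g_{k+1}^2)\le2\sigma(g_{k+1})$. Applying (9) to $g_{k+1}^2$ gives
$$\sigma^2(g_{k+1})\le\mathbb E[g_{k+1}^2\mid\mathcal F_k]-g_k^2+2|w_k|+e_k+2\sqrt J|\Delta_k|\sigma(g_{k+1}).$$
Summation and the Cauchy–Schwarz inequality yield $\mathcal V\le1+2w+b+2\sqrt{a\mathcal V}$, which implies the first claim. For the second, apply (9) to $g_{k+1}$ and sum in the same way. □

Let $F$ be a function of $(x_n,\dots,x_N)$ with $|F|\le1$. Define, backwards in $k$,
$$\phi_N=F,\quad\phi_k=P_*\phi_{k+1},\qquad\psi_k=\dot P\phi_{k+1},\qquad T_N=0,\quad T_k=\psi_k+P_*T_{k+1}.$$
Thus $T_k$ is the expectation of $F\sum_{j=k}^{N-1}s(x_j,x_{j+1})$ when the path is continued from time $k$ with kernel $P_*$. The scores are then martingale differences, so $|T_k|\le\sqrt{pJ}$.

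Let $\eta=a+b+\sqrt c$. We claim that
$$|\mathbb E_nF-\phi_n-\xi\cdot T_n|\le7\eta.\tag{10}$$
Put $\lambda=\sqrt{pJ}\,|\xi|$. Minkowski's inequality gives $\lambda\le\sqrt a+\sqrt c$. On $\{\eta\ge1\}$, the left side of (10) is at most $2+\lambda\le3+\eta\le4\eta$.

Now work on $\{\eta<1\}$. Lemma 4.1 with $g_k=\phi_k$ has $w=0$, so the corresponding $\mathcal V$ satisfies $\sqrt{\mathcal V}\le1+\sqrt2<5/2$. By (9) and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E_nF-\phi_n-\mathbb E_n\sum_k\xi\cdot\psi_k\Big|\le b+\mathbb E_n\sum_k|\Delta_k-\xi|\,|\psi_k|\le b+\tfrac52\sqrt c.\tag{11}$$
If $\lambda=0$, this proves (10).

Otherwise apply the lemma again, with $g_k=\xi\cdot T_k/\lambda$. Now $w_k=\xi\cdot\psi_k/\lambda$, so $|w_k|\le\sigma(\phi_{k+1})/\sqrt p$ and $w\le5/2$. The new value of $\sqrt{\mathcal V}$ is at most $1+\sqrt7<4$. Therefore
$$\Big|\mathbb E_n\sum_k\xi\cdot\psi_k-\xi\cdot T_n\Big|\le\lambda(b+4\sqrt a)\le2b+4a+4\sqrt c.$$
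Adding (11) proves (10).

Finally, $\phi_n$ and $T_n$ are functions of $X_n$ alone, and $\pi(\phi_n)=\mathbb EF(Y_0,\dots,Y_p)$. Hence
$$|\mathbb E\phi_n-\pi(\phi_n)|\le D(n,0),\qquad|\mathbb E[\xi\cdot T_n]|\le\sqrt{pJ}\,\mathbb E\big|\mathbb E[\xi\mid X_n]\big|.$$
Take expectations in (10), use $\mathbb E\sqrt c\le\sqrt{\mathbb Ec}$, and take the supremum over $F$. □

### 4.2 Estimates for the recursion

The estimates of this section are of a classical type and rest on the Poisson equation (Benveniste et al. (1990), Andrieu and Moulines (2006), Fort (2015)). We prove them in the form we need.

For random variables, $O(x)$ means that the $L^q$ norm is at most $C_qx$ for every $q<\infty$, and $o(x)$ has the analogous meaning. A tempered family evaluated at $X_k$ is $O(1)$. We repeatedly use the following consequence of Burkholder's inequality, for martingale differences $d_j$ and $q\ge2$:
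$$\Big\|\sum_jd_j\Big\|_q\le C_q\Big(\sum_j\|d_j\|_q^2\Big)^{1/2}.\tag{12}$$
We also use two limit theorems.

- **(L1)** Consider the partial sum processes of a martingale difference array. Suppose that, up to each time $\tau$, the sum of the fourth moments tends to $0$, and the sum of the conditional covariances tends in probability to a continuous deterministic function of $\tau$. Then the processes converge weakly to the continuous Gaussian martingale with that covariance (Jacod and Shiryaev (2003), Theorem VIII.3.33).
- **(L2)** Suppose that $(F^n,M^n)\Rightarrow(F,M)$ in Skorokhod space, where $F^n$ is adapted and $M^n$ is a martingale with $\sup_n\mathbb E|M^n_\tau|^2<\infty$ for each $\tau$. Then $(F^n,M^n,\int F^n_-dM^n)\Rightarrow(F,M,\int F_-dM)$ (Kurtz and Protter (1991), Theorem 2.2).

By (A6),
$$\gamma_k/\gamma_{k+1}=1+(\kappa+o(1))\gamma_k,\qquad|\gamma_k^{-1}-\gamma_j^{-1}|\le C|k-j|.\tag{13}$$
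Hence $\sum\gamma_k=\infty$, and $\gamma_k\asymp\gamma_n$ on blocks with bounded $t_{n,p}$.

Call a tempered family $f_\theta$ *regular* if its difference quotients in $\theta$ are also tempered. By (3), the families
$$\hat H_\theta=\sum_{j\ge0}P_\theta^j\big(H(\theta,\cdot)-h(\theta)\big),\qquad G_\theta=P_\theta\hat H_\theta$$
are regular. They satisfy $H(\theta,\cdot)-h(\theta)=\hat H_\theta-G_\theta$. Put
$$\zeta_{k+1}=\hat H_{\theta_k}(X_{k+1})-G_{\theta_k}(X_k),\qquad U_k=\Delta_k/\sqrt{\gamma_k},\qquad\tau_k=t_{n,k-n}.$$
The $\zeta_k$ are martingale differences, and they are $O(1)$.

**Lemma 4.2.** *Fix $T<\infty$. The following hold uniformly over $k\ge n$ with $\tau_k\le T$, where $o(1)$ refers to $n\to\infty$.*

*(a) $U_k=O(1)$ and $U_{k+1}-U_k=O(\sqrt{\gamma_k})$.*

*(b) We have*
$$\Delta_k-\Delta_n=\gamma_n\sum_{j=n}^{k-1}\zeta_{j+1}+O\big(\gamma_n+(k-n)\gamma_n^{3/2}\big),\tag{14}$$
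$$U_k=e^{A\tau_k}U_n+\sum_{j=n}^{k-1}e^{A(\tau_k-\tau_j)}\sqrt{\gamma_{j+1}}\,\zeta_{j+1}+o(1).\tag{15}$$

*(c) If $f$ is tempered, and $\{w_j\}$ is adapted with $w_j=O(1)$ and $w_{j+1}-w_j=O(\sqrt{\gamma_j})$, then*
$$\sum_{j=n}^{k-1}\gamma_{j+1}w_j\big(f(X_j)-\pi(f)\big)=O(\sqrt{\gamma_n}).$$

*Proof.* (a) Let $\upsilon_{k+1}=\theta_{k+1}-\theta_k-\gamma_{k+1}H(\theta_k,X_{k+1})$ be the correction made by the projection. It is $O(\gamma_k)$, it satisfies $\upsilon_{k+1}\cdot\Delta_{k+1}\le0$, and it vanishes unless $\theta_{k+1}\in\partial\Theta$. Set $\tilde\Delta_k=\Delta_k+\gamma_kG_{\theta_k}(X_k)$. Then
$$\tilde\Delta_{k+1}=\tilde\Delta_k+\gamma_{k+1}\big(h(\theta_k)+\zeta_{k+1}\big)+\upsilon_{k+1}+O(\gamma_k^2),\tag{16}$$
where the remainder equals $(\gamma_{k+1}-\gamma_k)G_{\theta_k}(X_k)+\gamma_{k+1}(G_{\theta_{k+1}}-G_{\theta_k})(X_{k+1})$.

The vector $\tilde\Delta_k$ differs from both $\Delta_k$ and $\Delta_{k+1}$ by $O(\gamma_k)$. Hence
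$$\tilde\Delta_k\cdot h(\theta_k)\le-\delta|\tilde\Delta_k|^2+O(\gamma_k),\qquad\tilde\Delta_k\cdot\upsilon_{k+1}\le O(\gamma_k^2).$$
Fix an integer $l\ge1$ and let $y_k=\mathbb E|\tilde\Delta_k|^{2l}$. Taylor's formula and Hölder's inequality give
$$y_{k+1}\le(1-2l\delta\gamma_{k+1})y_k+C\gamma_k^2y_k^{1-1/l}+C\gamma_k^{2l}.$$
Put $x_k=y_k/\gamma_k^l$. By (13), $\kappa<2\delta$ and Young's inequality, there is $c>0$ such that $x_{k+1}\le(1-c\gamma_k)x_k+C\gamma_k$ for large $k$. So $\{x_k\}$ is bounded and $U_k=O(1)$. The bound on the increments follows from (13) and $\theta_{k+1}-\theta_k=O(\gamma_k)$.

(b) As $\theta^*$ is interior, $|\upsilon_{k+1}|\le C|\upsilon_{k+1}||\Delta_{k+1}|^2=O(\gamma_k^2)$. Linearizing $h$ in (16), we get
$$\tilde\Delta_{k+1}=\tilde\Delta_k+\gamma_{k+1}\big(h'(\theta^*)\tilde\Delta_k+\zeta_{k+1}\big)+O(\gamma_k^2).\tag{17}$$
Summing this relation gives (14), by (12) and the bound $\gamma_n-\gamma_{j+1}\le C(k-n)\gamma_n^2$.

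With $\tilde U_k=\tilde\Delta_k/\sqrt{\gamma_k}$, (13) and (17) give
$$\tilde U_{k+1}=e^{A\gamma_{k+1}}\big(\tilde U_k+\sqrt{\gamma_{k+1}}\,\zeta_{k+1}\big)+o(\gamma_k).$$
Iterating proves (15).

(c) The family $\hat f_\theta=\sum_iP_\theta^i(f-\pi(f))$ is regular, and
$$f(X_j)-\pi(f)=\big[\hat f_{\theta_j}(X_{j+1})-P_{\theta_j}\hat f_{\theta_j}(X_j)\big]+\big[\hat f_{\theta_j}(X_j)-\hat f_{\theta_j}(X_{j+1})\big].$$
By (12), the first bracket contributes $O(\sqrt{\gamma_n})$. Put $a_j=\gamma_{j+1}w_j\hat f_{\theta_j}(X_j)$. The second bracket, multiplied by $\gamma_{j+1}w_j$, equals $a_j-a_{j+1}+O(\gamma_j^{3/2})$. These terms also sum to $O(\sqrt{\gamma_n})$. □

**Lemma 4.3.** *(a) $m_n=o(\sqrt{\gamma_n})$, and $m_n=O(\gamma_n)$ if $\kappa<\delta$.*

*(b) $U_n\Rightarrow\mathcal N(0,K)$, with convergence of all moments.*

*(c) $|\mathbb Eg(X_n)-\pi(g)|\le C\gamma_n|g|_{V^{1/2}}$. If $\psi$ is Lipschitz or a quadratic polynomial, then*
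$$\mathbb E\big|\mathbb E[\psi(U_n)\mid X_n]-\mathbb E\psi(U_n)\big|\le C_\psi\sqrt{\gamma_n}.$$

*Proof.* (a) By (17), $|\mathbb E\tilde\Delta_{k+1}|\le(1-\delta\gamma_{k+1})|\mathbb E\tilde\Delta_k|+C\gamma_k^2$. For $a\in\{1/2,1\}$, the sequence $x_k=|\mathbb E\tilde\Delta_k|/\gamma_k^a$ therefore satisfies
$$x_{k+1}\le\big(1-(\delta-a\kappa+o(1))\gamma_k\big)x_k+C\gamma_k^{2-a}.$$
It tends to $0$ when $a=1/2$. It is bounded when $a=1$ and $\kappa<\delta$. Finally $m_k=\mathbb E\tilde\Delta_k+O(\gamma_k)$.

(b) Fix $T$. Let $k\to\infty$ and choose $n=n(k)$ so that $\tau_k\to T$. By regularity, the conditional covariance of $\zeta_{j+1}$ is
$$\int zz^T(X_j,y)P_*(X_j,dy)+O(\sqrt{\gamma_j}).$$
By Lemma 4.2(c) and (L1), the sum in (15) converges in law to $\mathcal N(0,\int_0^Te^{A\tau}\Gamma e^{A^T\tau}d\tau)$. The first term of (15) has $L^2$ norm at most $Ce^{-(\delta-\kappa/2)\tau_k}$, with $C$ independent of $T$. Letting $T\to\infty$ proves the weak convergence. The moments converge by Lemma 4.2(a).

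(c) Let $|g|\le V^{1/2}$ and $\bar g=g-\pi(g)$. For $0\le j\le n$, put $a_j=\mathbb E[\psi(U_j)P_{\theta_j}^{n-j}\bar g(X_j)]$. Then
$$a_{j-1}=\mathbb E\big[\psi(U_{j-1})P_{\theta_{j-1}}^{n-j}\bar g(X_j)\big].$$
By (3) and Lemma 4.2(a), $|a_0|\le C\rho^n$ and
$$|a_j-a_{j-1}|\le C\rho^{n-j}\big(\gamma_j+\|\psi(U_j)-\psi(U_{j-1})\|_2\big).$$
By (13), $\gamma_j\le C(1+n-j)\gamma_n$. Hence $|a_n|\le C\sqrt{\gamma_n}$ in general, and $|a_n|\le C\gamma_n$ when $\psi\equiv1$. The latter bound is the first claim. The left side of the second claim equals $\sup_{|g|\le1}|\operatorname{Cov}(\psi(U_n),\bar g(X_n))|$, so it follows from the two bounds together. □

### 4.3 Proof of Theorem 3.1

The assertions on $\alpha_k$ and $m_n$ are contained in Lemmas 4.2 and 4.3. So is the bound $D(n,0)\le C\gamma_n$. Since $D\le2$, it suffices to prove (8) for $p\ge1$ and $p\gamma_n\le1$.

Apply Theorem 2.1 with the score of (A4) and $\xi=\Delta_n$. By Lemma 4.3(c),
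$$\mathbb E\big|\mathbb E[\Delta_n\mid X_n]\big|\le|m_n|+C\gamma_n.$$
By (6), the third term of (4) is at most $Cp\gamma_n$. By (12) and (14), $\mathbb E|\Delta_k-\Delta_n|^2\le Cp\gamma_n^2$, so the last term of (4) is also at most $Cp\gamma_n$. This proves (8).

Finally, (13) gives $\min\{1,(p+1)\gamma_n\}\le C\sum_{k=n}^{n+p}\gamma_k$. Thus (2) follows when $m_n=O(\gamma_n)$. □

### 4.4 Proof of Theorem 3.2

We express $D(n,p)$ through a likelihood ratio and expand that ratio. The expansion for part (ii) follows the pattern of Le Cam's local asymptotic normality.

**The reference measure.** We work on the canonical path space. Let $\tilde{\mathbb P}$, which depends on $n$, be the law of the process that moves with $P_{\theta_k}$ for $k<n$ and with $P_*$ for $k\ge n$. The parameter $\theta_k$ is still computed from (7). Let $\mathcal G=\sigma(X_n,\dots,X_N)$. Under $\tilde{\mathbb P}$, the $\sigma$-fields $\mathcal F_n$ and $\mathcal G$ are conditionally independent given $X_n$. Hence
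$$\tilde{\mathbb E}[\psi(U_n)\mid\mathcal G]=\mathbb E[\psi(U_n)\mid X_n].\tag{18}$$

After time $n$, $\tilde{\mathbb P}$ describes recursion (7) for the constant family $P_\theta\equiv P_*$. This family satisfies our assumptions with the same $h$. About the starting state, the proof of Lemma 4.2 uses only $\mathbb EV(X_n)\le C$ and $U_n=O(1)$. The lemma therefore holds under $\tilde{\mathbb P}$, uniformly in $n$, with $\zeta$ defined from the constant family.

Write $z_{k+1}=z(X_k,X_{k+1})$ and $s_{k+1}=s(X_k,X_{k+1})$. Under $\tilde{\mathbb P}$, the variables $\zeta_{k+1}-z_{k+1}$ are martingale differences of size $O(\sqrt{\gamma_k})$. By (12), we may replace $\zeta$ by $z$ in (14) and (15). From now on, norms refer to $\tilde{\mathbb P}$.

Put $R_{k+1}=R_{\theta_k}(X_k,X_{k+1})\mathbf 1(|\Delta_k|\le r)$ and
$$\ell_{k+1}=\mathbf 1(|\Delta_k|\le r)\,\Delta_k\cdot s_{k+1}+R_{k+1}.$$
Both are martingale differences under $\tilde{\mathbb P}$. For $\omega\in\{2,\infty\}$, define
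$$L_n=1,\qquad\bar L_k=L_k\mathbf 1(|\Delta_k|\le r,\ L_k\le\omega),\qquad L_{k+1}=L_k+\bar L_k\ell_{k+1}.$$
Then $\{L_k\}$ is a nonnegative $\tilde{\mathbb P}$-martingale with mean one.

Let $E$ be the event that $|\Delta_k|\le r$ and $L_k\le\omega$ for all $n\le k<N$. By (A4), the probability measures $\mathbb P$ and $L_N\tilde{\mathbb P}$ on $\mathcal F_N$ agree on subsets of $E$. In particular $\mathbb P(E^c)=\tilde{\mathbb E}[L_N\mathbf 1_{E^c}]$. The law of the block under $\tilde{\mathbb P}$ is within $D(n,0)$ of the stationary one. Therefore
$$\Big|D(n,p)-\tilde{\mathbb E}\big|\tilde{\mathbb E}[L_N\mid\mathcal G]-1\big|\Big|\le C\gamma_n+2\mathbb P(E^c).\tag{19}$$

We record one more fact. The identity $\pi P_\theta\hat H=\pi P_*\hat H$ and (A4) give
$$\mathbb E\big[\hat H(Y_1)s(Y_0,Y_1)^T\big](\theta-\theta^*)=O(|\theta-\theta^*|^2).$$
Since $\theta^*$ is interior, the matrix on the left vanishes. As $s$ is conditionally centered, it follows that
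$$\mathbb E[zs^T(Y_0,Y_1)]=0.\tag{20}$$

**Proof of (i).** Put $t=p\gamma_n\to0$ and take $\omega=2$. Write
$$S_k=\sum_{j=n}^{k-1}s_{j+1},\qquad M_k=\sum_{j=n}^{k-1}z_{j+1}.$$
By (12) and (A4), for adapted $w_j$, $2\le q\le4$ and $k\le N$,
$$\Big\|\sum_{j=n}^{k-1}w_j\cdot s_{j+1}\Big\|_q\le C\sqrt p\max_j\|w_j\|_q,\qquad\Big\|\sum_{j=n}^{k-1}\bar L_jR_{j+1}\Big\|_4\le\frac{Ct}{\sqrt p}.\tag{21}$$
Since $\bar L_j\le2$, this gives $\|L_k-1\|_4\le C\sqrt t$.

The process $L$ is frozen once it exceeds $2$. By Markov's inequality with fourth moments,
$$\tilde{\mathbb P}(E^c)\le\tilde{\mathbb P}(L_N>2)+\sum_k\tilde{\mathbb P}(|\Delta_k|>r)\le Ct^2.$$
Hölder's inequality then gives $\mathbb P(E^c)\le Ct^{3/2}$. As $\gamma_n=t/p$, the right side of (19) is $o(t)$.

For $q\in\{3,4\}$,
$$\tilde{\mathbb E}|L_k-\bar L_k|^q\le16\,\tilde{\mathbb E}(L_k-1)^4+16\,\tilde{\mathbb P}(|\Delta_k|>r)\le Ct^2.\tag{22}$$
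In particular $\|\bar L_k-1\|_4\le C\sqrt t$. By (14), $\Delta_j-\Delta_n=O(\sqrt{t\gamma_n})$. Hence
$$\bar L_j\Delta_j-\Delta_n=\bar L_j(\Delta_j-\Delta_n)+(\bar L_j-1)\Delta_n$$
has $L^3$ norm at most $C\sqrt{t\gamma_n}$. Now (21) gives $\|L_k-1-\Delta_n\cdot S_k\|_3\le Ct$, and then (22) gives
$$\|\bar L_k-1-\Delta_n\cdot S_k\|_3\le Ct^{2/3}.$$

Consider the identity
$$\begin{aligned}\bar L_k\Delta_k-\Delta_n-(\Delta_n\cdot S_k)\Delta_n-\gamma_nM_k={}&(\Delta_k-\Delta_n-\gamma_nM_k)+(\bar L_k-1)(\Delta_k-\Delta_n)\\&+(\bar L_k-1-\Delta_n\cdot S_k)\Delta_n.\end{aligned}$$
By (14) and the preceding bounds, the right side has $L^2$ norm at most $C(\gamma_n+t^{2/3}\sqrt{\gamma_n})$. A further use of (21) yields
$$\Big\|L_N-1-\Delta_n\cdot S_N-\gamma_n\sum_k\big(U_nU_n^TS_k+M_k\big)\cdot s_{k+1}\Big\|_2\le C\Big(\frac t{\sqrt p}+t^{7/6}\Big)=o(t).\tag{23}$$

We next condition on $\mathcal G$, using (18). Given $X_n$, the $L^2$ norms of $S_N$ and $\sum_kS_ks_{k+1}^T$ are at most $C\sqrt p$ and $Cp$, uniformly in $X_n$. By Lemma 4.3,
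$$\mathbb E\big|\mathbb E[\Delta_n\mid X_n]-m_n\big|\le C\gamma_n,\qquad\mathbb E\big|\mathbb E[U_nU_n^T\mid X_n]-K\big|\to0.$$
Put $\chi_p=p^{-1}\sum_k(KS_k+M_k)\cdot s_{k+1}$. Then (19) and (23) give
$$D(n,p)=\tilde{\mathbb E}|m_n\cdot S_N+t\chi_p|+o(t).\tag{24}$$
The conditional expectation of $|m_n\cdot S_N+t\chi_p|$ given $X_n=x$ is at most $C(\sqrt p|m_n|+t)V^{1/2}(x)$. By Lemma 4.3(c), replacing the law of $X_n$ by $\pi$ changes (24) by $o(t)$. So we may compute the expectation for the stationary chain.

For that chain, the ergodic theorem, (20), (L1) and (L2) give $(S_N/\sqrt p,\chi_p)\Rightarrow(B_1,\chi)$. These variables are bounded in $L^2$. Consequently
$$\mathbb E|u\cdot S_N/\sqrt p+\lambda\chi_p|\to\mathbb E|u\cdot B_1+\lambda\chi|,\tag{25}$$
uniformly over bounded sets of $(u,\lambda)$.

The map $(W,B)\mapsto(-W,-B)$ preserves the law, fixes $\chi$ and changes the sign of $B_1$. So the limit in (25) lies between the maximum and the sum of $\mathbb E|u\cdot B_1|$ and $|\lambda|\mathbb E|\chi|$. Since $\operatorname{tr}(IK)>0$,
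$$\mathbb E\chi^2=\tfrac12\operatorname{tr}(IKIK+I\Gamma)>0.$$
It follows that
$$\mathbb E|u\cdot B_1+\lambda\chi|\asymp|I^{1/2}u|+|\lambda|.\tag{26}$$
The component of $u$ in $\ker I$ contributes to neither side of (25). By homogeneity, the ratio of the two sides therefore tends to $1$ uniformly in $u\in\mathbb R^d$ and $\lambda>0$. Taking $u=\sqrt p\,m_n$ and $\lambda=t$ in (24) proves (i).

**Proof of (ii).** Take $\omega=\infty$, so that $L_N=\prod_k(1+\ell_{k+1})$. By Lemma 4.2(a), $\mathbb P(E^c)\le C\sum_k\gamma_k^2\to0$. Put
$$\hat U_k=\sum_{j=n}^{k-1}e^{A(\tau_k-\tau_j)}\sqrt{\gamma_{j+1}}\,z_{j+1},\qquad\bar U_k=e^{A\tau_k}U_n+\hat U_k,\qquad y_{k+1}=\sqrt{\gamma_{k+1}}\,\bar U_k\cdot s_{k+1}.$$
By (15) and (A4),
$$\sum_k\tilde{\mathbb E}(\ell_{k+1}-y_{k+1})^2\to0,\qquad\sum_k\tilde{\mathbb E}\ell_{k+1}^2\le C,\qquad\sum_k\tilde{\mathbb E}\ell_{k+1}^4\to0.$$
The variables $\ell_{k+1}-y_{k+1}$ are martingale differences. Expanding the logarithm, we obtain
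$$\log L_N=\sum_ky_{k+1}-\frac12\sum_ky_{k+1}^2+o_P(1).$$
Replacing each $y_{k+1}^2$ by its conditional mean causes a total error of variance at most $C\sum_k\gamma_k^2$. We then apply Lemma 4.2(c) to the entries of $\bar U_k\bar U_k^T$ and of $\int ss^T(x,y)P_*(x,dy)$. This gives $\log L_N=Q_n(U_n)+o_P(1)$, where
$$Q_n(u)=\sum_k\sqrt{\gamma_{k+1}}\,(e^{A\tau_k}u+\hat U_k)\cdot s_{k+1}-\frac12\sum_k\gamma_{k+1}\big|I^{1/2}(e^{A\tau_k}u+\hat U_k)\big|^2.$$
This is a quadratic polynomial with $\mathcal G$-measurable coefficients. We identify it with its vector of coefficients.

On the time scale $\tau_k$, the partial sums of $\sqrt{\gamma_{k+1}}(z_{k+1},s_{k+1})$ converge to $(W,B)$, by Lemma 4.2(c), (20) and (L1). Let $\hat Z_\tau=\int_0^\tau e^{A(\tau-u)}dW_u$. Applying (L2) first to $\hat U$ and then to $Q_n$, we obtain $Q_n\Rightarrow Q$, where
$$Q(u)=\int_0^t(e^{A\tau}u+\hat Z_\tau)\cdot dB_\tau-\frac12\int_0^t\big|I^{1/2}(e^{A\tau}u+\hat Z_\tau)\big|^2d\tau.$$

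Let $\nu=\mathcal N(0,K)$. Since $B$ is independent of $(Z_0,W)$, the Cameron–Martin formula applies conditionally on $(Z_0,W)$. It shows that $\int e^{Q(u)}\nu(du)$ is the density of the first law in the definition of $\Phi(t)$ with respect to the second. Hence
$$\mathbb Ee^{Q(Z_0)}=1,\qquad\Phi(t)=\mathbb E\Big|\int e^{Q(u)}\nu(du)-1\Big|<2.\tag{27}$$

For every bounded continuous $f$,
$$\tilde{\mathbb E}\Big|\tilde{\mathbb E}[f(Q_n,U_n)\mid\mathcal G]-\int f(Q_n,u)\nu(du)\Big|\to0.\tag{28}$$
For a product $f_1(Q)\psi(u)$ with $\psi$ bounded and Lipschitz, this follows from (18) and Lemma 4.3(b,c). It extends to compactly supported $f$ by uniform approximation, and then to all $f$ by tightness. In particular $L_N\Rightarrow e^{Q(Z_0)}$.

For $b>0$, apply (28) to $f(Q,u)=e^{Q(u)}\wedge b$. The difference $L_N\wedge b-f(Q_n,U_n)$ is bounded and tends to $0$ in probability. Thus
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[L_N\wedge b\mid\mathcal G]-1\big|\to\mathbb E\Big|\int(e^{Q(u)}\wedge b)\,\nu(du)-1\Big|.$$
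The truncation error $\tilde{\mathbb E}[L_N-L_N\wedge b]$ tends to $1-\mathbb E[e^{Q(Z_0)}\wedge b]$, which vanishes as $b\to\infty$. By (19) and (27), $D(n,p)\to\Phi(t)$.

Finally, suppose that $\Phi(t)=0$. Comparing the second moments of the two laws gives $\int_0^\tau IZ_u\,du=0$ almost surely for all $\tau\le t$. Then $IZ_0=0$, which contradicts $\operatorname{tr}(IK)>0$.

**Proof of (iii).** Denote the second coordinate of the path by $B'$, and consider the statistic $t^{-1}\int_0^t\hat Z_\tau\cdot dB'_\tau$. When $B'=B$, it has mean zero and variance $O(1/t)$. When $B'=B+\int_0^\cdot IZ_u\,du$, it acquires the additional term
$$t^{-1}\int_0^t\hat Z_\tau\cdot IZ_\tau\,d\tau.$$
This term tends in probability to $\operatorname{tr}(IK)>0$, because $Z$ is stationary and ergodic and $Z_\tau-\hat Z_\tau=e^{A\tau}Z_0$ decays exponentially. Hence $\Phi(t)\to2$ as $t\to\infty$.

If $t_{n,p}\to\infty$, then for each $t$ we can choose $p'\le p$ with $t_{n,p'}\to t$. By monotonicity in $p$, $\liminf D(n,p)\ge\Phi(t)$, and so $D(n,p)\to2$. The same argument gives $D(n,\infty)\to2$. Since $\{Y_k\}$ is stationary, $D(n,\infty)$ is nonincreasing in $n$. It therefore equals $2$ for every $n$.

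**Proof of (iv).** If the claim fails, the ratio of the two sides tends to $0$ or $\infty$ along a sequence with $n,p\to\infty$. Passing to a subsequence, either $p\gamma_n\to0$ or $p\gamma_n$ is bounded away from zero.

The first case contradicts (i) and (26). In the second case $t_{n,p}$ is bounded away from zero, by (13). Then (ii) and monotonicity in $p$ show that $D(n,p)$ is also bounded away from zero. Both sides are thus of order one, which is again a contradiction. □
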